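\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{result}{Main Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Hardness of Second-Order Stationarity for Non-negative Matrix Factorization: Already at Rank Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since non-negative matrix factorization (NMF) is hard to solve globally, algorithms for it aim at a local solution. Panageas, Skoulakis, Varvitsiotis and Wang proposed second-order stationary points as the target, together with a multiplicative weights method designed to reach them in the limit. We ask whether any algorithm can reach this target in polynomial time, and show that none can unless $\mathsf{P}=\mathsf{NP}$. For every rank $r\ge2$, it is strongly NP-hard even to find a factorization whose loss is as small as that of the \emph{worst} second-order stationary point. In particular, finding any local minimum of NMF is NP-hard. Earlier hardness results for NMF concern the global minimum. We also show that at rank two the problem is PLS-hard for strictly positive matrices, even if the algorithm may slightly perturb the data. The proofs rest on a family of matrices for which all second-order stationary points can be described.
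\end{abstract}

\section{Introduction}
Let $V\in\R_+^{n\times m}$ be a data matrix and $r$ a positive integer. Non-negative matrix factorization (NMF) approximates $V$ by a sum of $r$ non-negative rank-one matrices. Since the work of \cite{PT94,LS99} it has been a standard way to decompose images, documents and signals into additive parts. Its most common formulation is
\begin{equation}\label{main}\tag{NMF}
\min_{W\in\R_+^{n\times r},\ H\in\R_+^{r\times m}}F(W,H):=\|V-WH\|_F^2 .
\end{equation}

The complexity of finding a global minimizer is known. For $r=1$ a leading singular pair solves the problem. When $r$ is part of the input it is NP-hard \cite{V09}, although exact factorizability can be decided in polynomial time for fixed $r$ \cite{AGKM}. If $V$ may have negative entries, then $r=1$ is already NP-hard \cite{GG08}. Recently Vandaele \cite{Van26} proved that \eqref{main} is strongly NP-hard for $r=2$. That paper also reports a concurrent NP-hardness proof posted by Colbrook.

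Practical methods, such as multiplicative updates \cite{LS01} and alternating least squares, look for a stationary point, and the results above do not stand in their way. First-order stationarity alone says little, since $W=0$, $H=0$ satisfies it. Panageas, Skoulakis, Varvitsiotis and Wang \cite{PSVW} therefore took second-order stationarity as the goal. They restricted \eqref{main} to a large simplex and ran multiplicative weights there. Their guarantee is asymptotic and gives no bound on the running time.

For general constrained problems, local solutions can be hard to compute. Checking local optimality is coNP-hard \cite{MK87}, and finding a local minimizer of a quadratic function over a polytope is NP-hard \cite{AZ22}, even with only two negative eigenvalues \cite[Corollary B.1]{KPaP26}. Finding approximate second-order stationary points is PLS-hard \cite{KPP26}. These reductions are free to design the objective. In \eqref{main} only the matrix $V$ can be chosen, and a single uninformative local minimum defeats a reduction. Our goal is to decide whether the target set in \cite{PSVW} can be reached in polynomial time.

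\subsection{Summary of results and significance}

\paragraph{Stationary points of \eqref{main}.}
Let $w_k$ be the $k$-th column of $W$ and $h_k^\top$ the $k$-th row of $H$. We call $X_k=w_kh_k^\top$ a \emph{component} and $\mu_k=\|w_k\|\|h_k\|$ its \emph{mass}. Put $X=WH$ and $R=V-X$. The gradients of $F$ in $w_k$ and $h_k$ are $-2Rh_k$ and $-2R^\top w_k$. A feasible pair is thus a first-order stationary point (FOSP) if, for all $k$,
\begin{equation}\label{kkt}
Rh_k\le0\ \text{ with equality on }\supp w_k,\qquad R^\top w_k\le0\ \text{ with equality on }\supp h_k .
\end{equation}
A direction $(\dot W,\dot H)$ is \emph{critical} if it vanishes where the gradient is positive and is non-negative where $(W,H)$ vanishes. Half the second derivative of $F$ along a direction is
\[
\Q(\dot W,\dot H)=\|\dot WH+W\dot H\|_F^2-2\sum_k\dot w_k^\top R\,\dot h_k .
\]
As in \cite{PSVW}, a FOSP is a second-order stationary point (SOSP) if $\Q\ge0$ on all critical directions. Every local minimizer is a SOSP. The minimum in \eqref{main} is attained, so SOSPs exist.

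We call a FOSP a \emph{weak SOSP} if $\Q\ge0$ on the directions supported on the positive entries of $(W,H)$. Every SOSP is a weak SOSP. The weak notion is the one used in the saddle avoidance theorem of \cite{PPW19}, on which \cite{PSVW} builds.

\begin{result}
Given a graph $G$ on $N$ vertices, an integer $\omega\in[N]$ and a rank $r\ge2$, one can compute in time $\mathrm{poly}(N,r)$ an integer $T$ and a symmetric non-negative integer matrix $V$, of order $2N+r+2$ and with entries at most $\mathrm{poly}(N,r)$, such that:
\begin{itemize}
\item if $G$ has a clique of size $\omega$, then every SOSP of \eqref{main} has $F\le T-1$;
\item otherwise, every feasible point of \eqref{main} has $F\ge T+1$.
\end{itemize}
\end{result}

The NP-hardness of global minimization, proved for $r=2$ in \cite{Van26}, needs only \emph{some} point of small loss in the first case. Because \emph{every} SOSP has small loss, we obtain the following.

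\begin{corollary}\label{c:find}
For every fixed $r\ge2$, both of the following tasks are strongly NP-hard:
\begin{enumerate}
\item[(a)] to find a feasible pair whose loss exceeds that of the worst SOSP by at most $1$;
\item[(b)] to find a matrix within Frobenius distance $1/(3\|V\|_F)$ of the product $WH$ at some SOSP.
\end{enumerate}
The same holds with local minimizers in place of SOSPs.
\end{corollary}

\begin{corollary}\label{c:check}
For every fixed $r\ge2$, given $V$ and a rational FOSP, it is NP-hard to distinguish the case in which the point is a global minimizer from the case in which it is not a SOSP.
\end{corollary}

Theorem 2 of \cite{PSVW} states that, when $C>2r(nm)^{1/4}\|V\|_F^{1/2}$, every SOSP of $F$ on the simplex $\sum W_{ik}+\sum H_{kj}=C$ is a SOSP of \eqref{main}. So Corollary~\ref{c:find} also covers that formulation. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time method matches the loss of the worst SOSP with inverse polynomial probability on all inputs. This includes polynomially many steps of multiplicative weights with random restarts.

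The matrices of the Main Theorem have blocks of zeros, and the proof uses that these are exact. Our second result needs no such degeneracy. A cut of a weighted graph is \emph{locally optimal} if moving one vertex cannot increase its weight. Finding such a cut is PLS-complete \cite{SY91}.

\begin{theorem}\label{t:pls}
Let $r=2$. Given a graph with non-negative integer edge weights, one can compute in polynomial time a rational matrix $V$ and a rational $\varepsilon>0$, both in binary, with the following property. Every $U$ with $\|U-V\|_F\le\varepsilon$ is strictly positive, and if $(W,H)$ is a SOSP for $U$, then a locally optimal cut can be read in polynomial time from any rational matrix within distance $\varepsilon$ of $WH$. The same holds for weak SOSPs with two non-zero components.
\end{theorem}

The last condition cannot be dropped, since $(0,0)$ is a weak SOSP. We do not prove NP-hardness for strictly positive matrices. Our results concern the loss at, or the distance to, an exact SOSP. They are therefore consistent with algorithms that satisfy the weak conditions up to an error $\epsilon$ in time $\mathrm{poly}(1/\epsilon)$ \cite{SNAP}.

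\subsection{Proof techniques}
We append isolated diagonal entries to a matrix $U$. An entry $\tau$ that no component uses acts as a threshold: any component of mass less than $\tau$ can escape to it along a direction of negative curvature. Conversely, a component sitting on $\tau$ escapes into $U$ if the residual there offers more than $\tau$. Every SOSP must therefore take a side in a comparison, and we design $U$ so that the comparison decides \textsc{Clique}.

Some ingredients are known. A heavy row and column, whose removal leaves a signed matrix with a large diagonal, appear in the reduction of \cite{Van26}. The signed clique matrix and the closeness of its stationary points to cliques come from \cite{GG08,BG17}. Proving hardness of search through a degenerate point that is either the only local minimizer or not one at all is the approach of \cite[Corollary B.1]{KPaP26}, in the line of \cite{MK87,AZ22}. Locally optimal cuts are encoded as second-order points of a quadratic program in \cite{KPP26}.

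The new work is to exclude all other SOSPs. A component might be spread over several blocks, two components might share the heavy entry, or a light component might pass the threshold by borrowing mass from the heavy one. We exclude the first by a curvature argument combined with parity, and the second by an explicit direction of negative curvature. For the third, we give each index a twin that is not attached to the heavy entry.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\oplus$ for the block diagonal sum, $(\cdot)_+$ for the positive part, and $[N]=\{1,\dots,N\}$. Inequalities are entrywise. A non-negative matrix is \emph{connected} if the bipartite graph of its positive entries is connected.

\section{Non-negative matrix factorization with a heavy entry}\label{s:hub}
Let $E$ be a symmetric $N\times N$ matrix with entries in $[-1,1]$, and let $t$ be a large integer. We use a heavy index $\star$, indices $1,\dots,N$, and their twins $1',\dots,N'$. Let $L$ be the set of the $2N$ indices other than $\star$, and let $\chi\in\R^L$ be the indicator of $[N]$. Define
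\[
U_E=\begin{pmatrix}t&t^{-2}\one^\top&0\\ t^{-2}\one&\frac12I+t^{-5}(\one\one^\top+E)&\frac12I\\ 0&\frac12I&\frac12I\end{pmatrix}\ge0 .
\]
Then $U_E=t\,cc^\top+(0\oplus A)$, where
\[
c=(1,\,t^{-3}\chi),\qquad A=P+t^{-5}(E\oplus0),\qquad P=\frac12\begin{pmatrix}I&I\\I&I\end{pmatrix}.
\]
Note that $P$ is an orthogonal projection. A matrix $U\ge0$ is \emph{admissible} if $\|U-U_E\|_F\le t^{-6}$. Admissible matrices are connected.

Throughout, $O(s)$ denotes a scalar, vector or matrix of norm at most $s$ times a universal polynomial in $N$ and $r$. This polynomial does not depend on $E$, $U$, $t$ or the stationary point. We assume that $t$ exceeds a fixed polynomial in $N$ and $r$ that is large enough for the finitely many comparisons below.

For a symmetric matrix $B$, we call $(\lambda,z)$ an \emph{$\eta$-solution for $B$} if $z\ge0$, $\|z\|=1$ and, with $S=\supp z$,
\begin{equation}\label{sol}
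(Bz)_i\le\lambda z_i+\eta\ \ \text{for all }i,\qquad (Bz)_i\ge\lambda z_i-\eta\ \ \text{for }i\in S,\qquad \lambda_{\max}(B_{SS})\le\lambda+\eta .
\end{equation}
These are approximate second-order conditions for maximizing $z^\top Bz$ over non-negative unit vectors. Our main technical result is the following, proved in Section~\ref{s:structure}.

\begin{theorem}\label{t:structure}
Let $U$ be admissible. Consider a weak SOSP for $U$ with $g$ components, all non-zero, where $1\le g\le r$.
\begin{enumerate}
\item[(a)] If $g=1$, then $R_{LL}=A+O(t^{-6})$ and $F=\|A\|_F^2+O(t^{-6})$.
\item[(b)] If $g\ge2$, then some component has mass less than $3/2$.
\item[(c)] If $g=2$, then there is an $O(1/t)$-solution $(\lambda,z)$ for $E$ such that one component has mass $\mu=1+\frac12\lambda t^{-5}$, and
\[
F=\|A\|_F^2-\mu^2+O(t^{-6}),\qquad X_{ij}=\tfrac12z_iz_j+O(1/t)\quad(i,j\in[N]).
\]
\end{enumerate}
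\end{theorem}

The thresholds are supplied by the next lemma, proved in Section~\ref{s:threshold}. We write $e_s$ for the coordinate vector of the diagonal entry $\tau_s$.

\begin{lemma}\label{l:threshold}
Let $U\ge0$ have $\|U\|\ge2$, and let $D$ be a positive integer such that all entries of $DU$ are even integers. Let $2>\tau_1>\dots>\tau_{r+1}>1$ be odd multiples of $1/D$, and put
\[
V=U\oplus\diag(\tau_1,\dots,\tau_{r+1}).
\]
For every SOSP for $V$ with $r$ components, there is $g\in[r]$ such that:
\begin{enumerate}
\item[(a)] $r-g$ of the components are $\tau_se_se_s^\top$, for $s=1,\dots,r-g$;
\item[(b)] the other $g$ lie in the block $U$, form a SOSP for $U$, and have masses at least $\tau_{r-g+1}$;
\item[(c)] if $g<r$, then $p^\top Rq\le\tau_{r-g}$ for all unit vectors $p,q\ge0$ supported in the block $U$.
\end{enumerate}
\end{lemma}

The Main Theorem follows from Theorem~\ref{t:structure} and Lemma~\ref{l:threshold} in Section~\ref{s:main}. Theorem~\ref{t:pls} follows from Theorem~\ref{t:structure} in Section~\ref{s:pls}.

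\subsection{An illustrative example}
Take $V=\diag(1,\tau)$ and $r=2$. Let both components sit on the first entry, with $w_k=h_k=(\sqrt{\mu_k},0)$ and $\mu_1+\mu_2=1$. The gradient vanishes. If $\alpha_k,\beta_k\ge0$ are the second coordinates of $\dot w_k,\dot h_k$, then the least value of $\Q$ over the first coordinates is
\[
\Big(\sum_k\alpha_k\sqrt{\mu_k}\Big)^2+\Big(\sum_k\beta_k\sqrt{\mu_k}\Big)^2-2\tau\sum_k\alpha_k\beta_k .
\]
So the point is a SOSP exactly when $\mu_1,\mu_2\ge\tau$. This is the threshold effect. The example also shows the danger: for $\tau\le1/2$, splitting the heavy entry evenly gives a SOSP that ignores the rest of the matrix. Theorem~\ref{t:structure}(b) says that this cannot happen for $U_E$.

\subsection{Consequences of stationarity}
We collect some facts that hold for every $V\ge0$. The first is standard; see \cite{HVB}.

\begin{lemma}\label{l:first}
At a FOSP the following hold.
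\begin{enumerate}
\item[(a)] $\langle R,X_k\rangle=0$ for all $k$. Each row or column of $R$ is orthogonal to the same row or column of $X$. In particular $F=\|V\|_F^2-\|X\|_F^2$.
\item[(b)] Let $X_k=\mu wh^\top\ne0$ with unit vectors $w,h\ge0$, and let $M=R+X_k$. Then $\mu w=(Mh)_+\le Vh$ and $\mu h=(M^\top w)_+\le V^\top w$.
\item[(c)] If $V$ is connected and $X\ne0$, then $\|X\|\ge\|V\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from \eqref{kkt} and $M\le V$. For (c), let $x,y\ge0$ be leading left and right singular vectors of $X$. As $y$ is a multiple of $X^\top x$, it is a non-negative combination of the $h_k$. So $Ry\le0$, that is, $Vy\le\|X\|x$. Likewise $V^\top x\le\|X\|y$. By the Perron--Frobenius theorem, $V$ has strictly positive leading singular vectors $p,q$. Multiplying by them gives $\|V\|\,q^\top y\le\|X\|\,p^\top x$ and $\|V\|\,p^\top x\le\|X\|\,q^\top y$. Add these inequalities.
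\end{proof}

\begin{lemma}\label{l:second}
Let $p,q$ be unit vectors.
\begin{enumerate}
\item[(a)] At a weak SOSP, if $\supp p\subseteq\supp w_k$ and $\supp q\subseteq\supp h_k$, then $p^\top(R+X_k)q\le\mu_k$.
\item[(b)] At a SOSP, if $p,q\ge0$ and $p^\top Rh_k=w_k^\top Rq=p^\top X_kq=0$, then $p^\top Rq\le\mu_k$. Here $X_k$ may be zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $p^\top X_kq=0$, and move only the $k$-th component, with $\dot w_k=\alpha p$ and $\dot h_k=q/\alpha$. Then
\[
\Q=\alpha^2\|h_k\|^2+\alpha^{-2}\|w_k\|^2-2p^\top Rq,
\]
whose infimum over $\alpha>0$ is $2(\mu_k-p^\top Rq)$. In (b) this direction is critical, which proves the claim.

For (a), let $\tilde R$ be the restriction of $R$ to $\supp w_k\times\supp h_k$. By \eqref{kkt}, $\tilde R$ annihilates $h_k$ on the right and $w_k$ on the left. The computation above, for $p\perp w_k$ and $q\perp h_k$, gives $\|\tilde R\|\le\mu_k$. The row and column spaces of $\tilde R$ are orthogonal to those of $X_k$, so the restriction of $R+X_k$ has norm $\mu_k$.
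\end{proof}

\section{Proof of Lemma~\ref{l:threshold}}\label{s:threshold}
The blocks of $V$ are $U$ and the $r+1$ diagonal entries. We first show that every non-zero component lies in one block.

Let $X_k=\mu wh^\top\ne0$ with unit vectors $w,h\ge0$. By Lemma~\ref{l:first}(b), the supports of $w$ and $h$ meet the same blocks. Suppose that they meet at least two, and fix one of these. Write a prime for the part of a vector in that block and a double prime for the rest. Then $\alpha=\|w'\|^2$ and $\beta=\|h'\|^2$ lie in $(0,1)$.

Put $\theta=w'^\top Rh'$. By \eqref{kkt}, $w'^\top Rh=w^\top Rh'=0$. Since $R=-X$ outside the blocks,
\begin{equation}\label{two}
\theta=w'^\top Xh''\ge\mu\alpha(1-\beta),\qquad \theta=w''^\top Xh'\ge\mu(1-\alpha)\beta .
\end{equation}
The vectors $p=w'-\alpha w$ and $q=h'-\beta h$ are orthogonal to $w$ and $h$ respectively, and $p^\top Rq=\theta$. Lemma~\ref{l:second}(a) gives
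\[
\theta\le\mu\|p\|\|q\|=\mu\sqrt{\alpha(1-\alpha)\beta(1-\beta)} .
\]
This is the geometric mean of the two lower bounds in \eqref{two}, so both are equalities. Hence $\alpha=\beta$, and $w'^\top X_lh''=0$ for all $l\ne k$.

Consider the direction $\dot w_k=\|w_k\|p$, $\dot h_k=\|h_k\|q$. It has $\Q=2\mu^2\alpha(1-\alpha)-2\mu\theta=0$. The form $\Q$ is positive semidefinite on the subspace of directions supported on the positive entries, so our direction is $\Q$-orthogonal to that whole subspace. Pair it with the direction $\dot w_l=w_l'$, where $l\neq k$. The two directions move different components, so $R$ does not enter, and
\[
0=\langle ph^\top+wq^\top,\ w_l'h_l^\top\rangle=2(1-\alpha)\,w'^\top X_lh'+(1-2\alpha)\,w'^\top X_lh'' .
\]
Thus $w'^\top X_lh'=0$, and so $w'^\top X_lh=0$. Summing over the choices of the fixed block gives $w^\top X_lh=0$.

It follows that $X=X_k$ on $I\times J$, where $I=\supp w$ and $J=\supp h$. By \eqref{kkt}, $V_{IJ}h_J=\mu w_I$ and $V_{IJ}^\top w_I=\mu h_J$. So $\mu$ is a singular value of a submatrix of each block that the component meets. The $\tau_s$ are distinct, so these blocks are $U$ and one entry $\tau_s=\mu$. Since $DU/2$ is an integer matrix, $(D\tau_s/2)^2$ is an algebraic integer. But it is rational and not an integer. This contradiction shows that every non-zero component lies in one block.

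In particular $X$ and $R$ are block diagonal. Call $s$ \emph{used} if $e_s^\top Xe_s>0$. Some $s$ is unused, because there are only $r$ components. For any unused $s$ we have $Re_s=R^\top e_s=\tau_se_s$, so \eqref{kkt} forces every $w_k$ and $h_k$ to vanish in that coordinate. Lemma~\ref{l:second}(b) with $p=q=e_s$ gives
\begin{equation}\label{mass}
\mu_k\ge\tau_s>1\qquad\text{for every $k$ and every unused $s$.}
\end{equation}
If $s$ is used, Lemma~\ref{l:first}(a) gives $e_s^\top Xe_s=\tau_s<2$. By \eqref{mass}, exactly one component lies there, and its mass $\tau_s$ is at least every unused value. So the used indices are $1,\dots,r-g$, where $g$ is the number of components in the block $U$. Those components form a SOSP for $U$, since their critical directions extend by zero to critical directions for $V$.

This proves (a) and (b). Part (c) is Lemma~\ref{l:second}(b) for the component on $\tau_{r-g}$. Finally $g\ne0$, because otherwise (c) would give $\|U\|\le\tau_r<2$. \qed

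\section{Proof of Theorem~\ref{t:structure}}\label{s:structure}
Write $w_k/\|w_k\|=(a_k,u_k)$ and $h_k/\|h_k\|=(b_k,v_k)$, where $a_k,b_k$ are the $\star$-coordinates and $u_k,v_k\in\R_+^L$. Set
\[
m_k=\mu_ka_kb_k,\quad Y_k=\mu_ku_kv_k^\top,\quad x=X_{L\star},\quad y=X_{\star L}^\top,\quad \rho=R_{\star\star}.
\]
Thus $X_{\star\star}=\sum_km_k$ and $X_{LL}=\sum_kY_k$. Number the components so that $m_1$ is largest. Since $U^\top$ is also admissible, each statement about rows has a counterpart for columns.

We begin with the heavy component. Only first-order conditions are needed here.

\begin{lemma}\label{l:heavy}
\begin{enumerate}
\item[(a)] $R=O(1)$, and so $X_{\star\star}=t+O(1)$.
\item[(b)] If $\mu_k\ge3/2$, then $u_k,v_k=O(t^{-2}/\mu_k)$.
\item[(c)] $Y_1=O(t^{-5})$ and $\rho=O(t^{-6})$.
\item[(d)] $\|x\|,\|y\|\le2\sqrt N\,t^{-2}$.
\item[(e)] $R_{\star j}\le O(t^{-3})$ for all $j\in L$, and $|R_{\star j}|=O(t^{-3})$ for $j\in\supp v_1$.
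\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{l:first}(a,c) and the Eckart--Young theorem,
\[
\|R\|_F^2\le\|U\|_F^2-\|U\|^2\le\|U-t\,cc^\top\|_F^2=O(1).
\]

(b) Lemma~\ref{l:first}(b) and $\|U_{LL}\|\le5/4$ give $\mu_k\|u_k\|\le O(t^{-2})+\frac54\|v_k\|$. Add the same bound with $u_k$ and $v_k$ exchanged, and use $\mu_k-\frac54\ge\mu_k/6$.

(c) We have $\mu_1\ge m_1\ge t/(2r)$. By (b), $u_1,v_1=O(t^{-3})$ and $Y_1=O(t^{-5})$. In particular $a_1,b_1\ge1/2$. The equalities in \eqref{kkt} give
\[
\rho b_1+R_{\star L}v_1=0,\qquad a_1R_{\star L}v_1+u_1^\top R_{LL}v_1=0 .
\]
Hence $\rho a_1b_1=u_1^\top R_{LL}v_1=O(t^{-6})$.

(d) Lemma~\ref{l:first}(a) for the row $\star$ gives
\[
\|y\|^2=\rho X_{\star\star}+U_{\star L}y\le O(t^{-5})+(\sqrt N\,t^{-2}+t^{-6})\|y\| .
\]
This implies the bound for $y$, and the bound for $x$ is symmetric.

(e) By \eqref{kkt}, $a_1R_{\star j}\le-(R_{LL}^\top u_1)_j$, with equality on $\supp v_1$. The right side is $O(t^{-3})$.
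\end{proof}

The next lemma shows that the components cannot all crowd onto the heavy entry.

\begin{lemma}\label{l:split}
If $g\ge2$, then $\|X_{LL}\|_F>1/32$.
\end{lemma}
\begin{proof}
Suppose not. Then $\|R_{LL}-P\|\le1/30$. Since $P\ge\frac12I$ entrywise,
\begin{equation}\label{pos}
p^\top R_{LL}q\ge\tfrac12p^\top q-\tfrac1{30}\|p\|\|q\|\qquad\text{for all }p,q\ge0 .
\end{equation}

We first bound $\rho$ from below. By Lemma~\ref{l:heavy}(e), $x_i,y_i\ge t^{-2}-O(t^{-3})$ for $i\in[N]$, so $x^\top y\ge Nt^{-4}/2$. With \eqref{pos} and Lemma~\ref{l:heavy}(d), this gives $x^\top R_{LL}y\ge t^{-4}/10$. The vector $(X_{\star\star},y)$ is a non-negative combination of the $h_k$, so \eqref{kkt} yields
\[
X_{\star\star}R_{L\star}+R_{LL}y\le0 .
\]
Multiply by $x^\top$, and use $x^\top R_{L\star}=-\rho X_{\star\star}$ from Lemma~\ref{l:first}(a). We get $\rho X_{\star\star}^2\ge x^\top R_{LL}y$. As $X_{\star\star}\le2t$,
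\begin{equation}\label{rho}
\rho\ge t^{-6}/40 .
\end{equation}

Next, for every $k$, \eqref{kkt} gives $R_{LL}^\top u_k\le-a_kR_{\star L}^\top\le y$. Multiplying by $u_k^\top$ and using \eqref{pos} gives $\|u_k\|\le4\|y\|=O(t^{-2})$. Likewise $v_k=O(t^{-2})$. So $a_k,b_k\ge1/2$, and
\[
0<m_k\le2t,\qquad Y_k/m_k=\frac{u_kv_k^\top}{a_kb_k}=O(t^{-4}).
\]

Now transfer weight on the entry $(\star,\star)$ between the first two components. For $k=1,2$ let
\[
\dot w_k=\frac{(-1)^k\|w_k\|}{m_k}\,(a_k,-u_k),\qquad \dot h_k=\frac{(-1)^k\|h_k\|}{m_k}\,(b_k,-v_k).
\]
This direction is supported on positive entries, and $\dot WH+W\dot H=0\oplus2(Y_1/m_1-Y_2/m_2)$. Write $(a_k,-u_k)=2a_ke_\star-w_k/\|w_k\|$, and similarly for $(b_k,-v_k)$. By \eqref{kkt}, $e_\star^\top Rh_k=w_k^\top Re_\star=w_k^\top Rh_k=0$, so $\dot w_k^\top R\dot h_k=4\rho/m_k$. By \eqref{rho},
\[
\Q=4\Big\|\frac{Y_1}{m_1}-\frac{Y_2}{m_2}\Big\|_F^2-8\rho\Big(\frac1{m_1}+\frac1{m_2}\Big)\le O(t^{-8})-\frac{t^{-7}}5<0 .
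\]
This is impossible at a weak SOSP.
\end{proof}

If all masses are at least $3/2$, Lemma~\ref{l:heavy}(b) gives $X_{LL}=O(t^{-4})$. So Lemma~\ref{l:split} proves part (b) of the theorem.

From now on $g\le2$, and we put $M=U-X_1$. When $g=2$ we drop the subscript from $\mu_2,a_2,b_2,u_2,v_2$. The twins are used in the following lemma.

\begin{lemma}\label{l:light}
If $g=2$, then $1/33\le\mu=O(1)$ and $a,b=O(t^{-3})$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{l:heavy}(c) and~\ref{l:split}, $\mu\|u\|\|v\|=\|Y_2\|_F\ge1/33$. Since $\mu av\le y$, we have $a\le33\|y\|=O(t^{-2})$. Likewise $b=O(t^{-2})$. Hence $\|u\|,\|v\|=1-O(t^{-4})$, and $\mu=O(1)$ because $X_{LL}=O(1)$.

We have $M_{L\star}=O(t^{-2})$ and $M_{LL}=P+O(t^{-5})$. Lemma~\ref{l:first}(b) therefore gives $\mu u=Pv+O(t^{-4})$, and symmetrically $\mu v=Pu+O(t^{-4})$. So $v_{i'}=v_i+O(t^{-4})$ for all $i\in[N]$, and $\sum_iv_{i'}^2\ge1/3$.

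On the twins, $R_{\star i'}\le t^{-6}-\mu av_{i'}$. On $[N]$, $R_{\star i}\le O(t^{-3})$ by Lemma~\ref{l:heavy}(e). If $a>0$, then \eqref{kkt} gives
\[
0=\rho b+R_{\star L}v\le O(t^{-3})-\mu a/3 .
\]
Thus $a=O(t^{-3})$, and the same argument applies to $b$.
\end{proof}

We can now determine $M$ for both $g=1$ and $g=2$. In both cases $M_{\star\star}=O(t^{-6})$ and $M_{\star j}=R_{\star j}+O(t^{-3})$ for $j\in L$. If $j\in\supp v_1$, then $M_{\star j}=O(t^{-3})$ by Lemma~\ref{l:heavy}(e). Otherwise $M_{\star j}=U_{\star j}\ge0$, and the upper bound in that lemma gives the same conclusion. So $M_{\star L}$ and, symmetrically, $M_{L\star}$ are $O(t^{-3})$.

Since $X_1=U-M$ has rank one, its row and column $\star$ determine it:
\[
Y_1=\frac{\big(t^{-2}\chi+O(t^{-3})\big)\big(t^{-2}\chi+O(t^{-3})\big)^\top}{t+O(t^{-6})}=t^{-5}\chi\chi^\top+O(t^{-6}).
\]
Consequently
\begin{equation}\label{M}
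M_{LL}=A+O(t^{-6}),\qquad \|M\|_F^2=\|A\|_F^2+O(t^{-6}).
\end{equation}
For $g=1$ we have $R=M$, which proves part (a).

Let $g=2$. By Lemma~\ref{l:first}(a), $F=\|M\|_F^2-\mu^2$, which gives the formula for the loss in (c). By Lemma~\ref{l:first}(b), Lemma~\ref{l:light} and \eqref{M},
\begin{equation}\label{uv}
\mu u=\big(Av+O(t^{-6})\big)_+,\qquad \mu v=\big(Au+O(t^{-6})\big)_+ .
\end{equation}
In particular $\mu u=Pv+O(t^{-5})$ and $\mu v=Pu+O(t^{-5})$. So $u$ and $v$ are within $O(t^{-5})$ of the range of $P$, and $\mu u=v+O(t^{-5})$. Both vectors have norm $1-O(t^{-6})$. Hence $\mu=1+\frac12\lambda t^{-5}$ with $\lambda=O(1)$.

Define $\bar z_i=(u_i+u_{i'}+v_i+v_{i'})/\sqrt8$ for $i\in[N]$. Each of the four terms equals $\bar z_i/\sqrt2+O(t^{-5})$, and $\|\bar z\|=1+O(t^{-5})$. Add the four corresponding coordinates of \eqref{uv}, using $s_+\ge s$:
\[
\sqrt8\,\mu\bar z_i\ge\sqrt8\,\bar z_i+\sqrt2\,t^{-5}(E\bar z)_i-O(t^{-6}),\qquad\text{that is,}\qquad \lambda\bar z_i\ge(E\bar z)_i-O(1/t).
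\]
On $S=\{i:\bar z_i\ge1/t\}$ all four coordinates are positive, so there $\lambda\bar z_i=(E\bar z)_i+O(1/t)$.

For a unit vector $\xi\in\R^N$ supported on $S$, apply Lemma~\ref{l:second}(a) to the second component, with $p=q=(0,\xi,\xi)/\sqrt2$. By \eqref{M},
\[
1+\tfrac12t^{-5}\xi^\top E\xi\le\mu+O(t^{-6}),
\]
so $\lambda_{\max}(E_{SS})\le\lambda+O(1/t)$.

Finally, obtain $z$ from $\bar z$ by setting the entries outside $S$ to zero and normalizing. Then $z=\bar z+O(1/t)$, so $(\lambda,z)$ is an $O(1/t)$-solution for $E$. Also $X_{ij}=(Y_1)_{ij}+\mu u_iv_j=\frac12z_iz_j+O(1/t)$. This proves (c). \qed

\section{Proof of the Main Theorem}\label{s:main}
Let $d=20N^2$. Put $B_{ij}=1$ if $i=j$ or $ij$ is an edge of $G$, and $B_{ij}=-d$ otherwise. We need an approximate version of the link between stationary points and cliques found in \cite{GG08,BG17}.

\begin{lemma}\label{l:clique}
If $(\Lambda,z)$ is an $\eta$-solution for $B$ with $\Lambda\ge0$ and $\eta\le1/(30N)$, then $G$ has a clique $K$ with $\big|\Lambda-|K|\big|\le1/5$.
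\end{lemma}
\begin{proof}
Let $S=\supp z$ and $\zeta=\sum_iz_i\ge1$. Let $K$ consist of the vertices of $S$ that are adjacent to all other vertices of $S$. This is a clique. If $j\in S\setminus K$ and $i\in S$ is a non-neighbour of $j$, then
\[
0\le\Lambda z_i\le(Bz)_i+\eta\le2\zeta-dz_j .
\]
So $z_j\le2\zeta/d$, and $(1-\frac1{10N})\zeta\le\sum_{i\in K}z_i\le\zeta$. For $i\in K$ we have $(Bz)_i=\zeta$, so $|\Lambda z_i-\zeta|\le\eta$. Summing over $K$ gives
\[
|K|-N\eta\le\Lambda\le(|K|+N\eta)\Big(1+\frac1{9N}\Big)\le|K|+\frac19+2N\eta .\qedhere
\]
\end{proof}

Take $E=B/d$, let $t$ be a sufficiently large polynomial in $N$ and $r$, and put $\delta=t^{-5}/(2d)$. Note that $t^{-6}=O(\delta/t)$. Let $U$ be any rational admissible matrix, and let $D\ge t^6$ be an integer for which $DU$ has even integer entries. Choose odd multiples of $1/D$ with
\[
2>\tau_1>\dots>\tau_{r-2}>\tfrac32>\tau_{r-1}>\tau_r>\tau_{r+1}>1,\qquad \tau_{r-1}=1+\big(\omega-\tfrac12\big)\delta+O(t^{-6}).
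\]
For $r=2$ the values above $3/2$ are absent. Let $V_0=U\oplus\diag(\tau_1,\dots,\tau_{r+1})$ and $T_0=\|A\|_F^2+\tau_r^2+\tau_{r+1}^2$.

Consider any SOSP for $V_0$, and let $g$ be as in Lemma~\ref{l:threshold}. If $g\ge3$, then all components in the block $U$ have mass at least $\tau_{r-2}>3/2$, contrary to Theorem~\ref{t:structure}(b). Two cases remain.

\paragraph{The case $g=1$.}
By Theorem~\ref{t:structure}(a),
\[
F=T_0+O(t^{-6})\ge T_0-0.1\,\delta .
\]
Suppose that $G$ has a clique of size $\omega$. Let $\xi$ be its normalized indicator and $p=(0,\xi,\xi)/\sqrt2$. Then $p^\top Rp=1+\omega\delta+O(t^{-6})>\tau_{r-1}$, contrary to Lemma~\ref{l:threshold}(c). So $G$ has no such clique.

\paragraph{The case $g=2$.}
Theorem~\ref{t:structure}(c) gives an $O(1/t)$-solution $(\Lambda,z)$ for $B$, with $\Lambda=d\lambda$, and a component of mass $\mu=1+\Lambda\delta$. By Lemma~\ref{l:threshold}(b), $\mu\ge\tau_{r-1}$, so $\Lambda\ge\omega-\frac12-O(1/t)$. Lemma~\ref{l:clique} gives a clique $K$ with $|K|>\omega-1$. So $G$ has a clique of size $\omega$, and moreover $\Lambda\ge\omega-\frac15$. Hence $\mu-\tau_{r-1}\ge\delta/4$, and
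\[
F=T_0+\tau_{r-1}^2-\mu^2+O(t^{-6})\le T_0-0.4\,\delta .
\]

Thus, if $G$ has a clique of size $\omega$, every SOSP has $g=2$ and $F\le T_0-0.4\,\delta$. Otherwise every SOSP has $g=1$ and $F\ge T_0-0.1\,\delta$. The latter bound then holds at every feasible point, because a global minimizer is a SOSP.

To finish, take $U=U_E$, $D=4dt^6$ and $V=DV_0$. Scaling preserves SOSPs and multiplies the loss by $D^2$. Since $D^2\delta\ge20$, an integer $T$ nearest to $D^2(T_0-\delta/4)$ has the required properties. \qed

\begin{proof}[Proof of Corollary~\ref{c:find}]
An output of task (a) has loss at most $T$ if and only if $G$ has a clique of size $\omega$. For (b), let $\hat X$ be the output and $X$ the product at a nearby SOSP. Since $\|V-X\|_F\le\|V\|_F$, the numbers $\|V-\hat X\|_F^2$ and $\|V-X\|_F^2$ differ by at most $\frac23+\frac19<1$. Comparing $\|V-\hat X\|_F^2$ with $T$ therefore decides the instance. Local minimizers are SOSPs, so the last assertion follows.
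\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:check}]
The top eigenvalue of $U_E$ is $t+O(1)$ and the others are $O(1)$. Its unit Perron vector has $\star$-entry at least $1/2$, so by the eigenvalue equation all its entries are at least $1/\mathrm{poly}(t)$. Use the power method to compute rational approximations $\sigma$ and $p>0$ of this eigenpair. Then change the diagonal of $U_E$ to obtain a symmetric matrix $U$ with $Up=\sigma p$. Polynomially many bits of accuracy make $U$ admissible, and $\sigma=\|U\|$ because $p>0$.

Build $V_0$ from this $U$. The components $\sigma pp^\top/\|p\|^2$ and $\tau_se_se_s^\top$, for $s<r$, give a rational FOSP. If $G$ has a clique of size $\omega$, it is not a SOSP, since it has only one component in the block $U$. Otherwise a global minimizer has $g=1$, and by the Eckart--Young theorem our point is at least as good.
\end{proof}

\section{Proof of Theorem~\ref{t:pls}}\label{s:pls}
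Let the graph have vertex set $[\nu]$ and weights $c_{ij}$. Put
\[
N=2\nu+1,\qquad \Omega=1+\sum_{i<j}c_{ij},\qquad \Gamma=100\,\Omega^2,\qquad \gamma=\frac1{100N\Gamma}.
\]
Define a matrix $C$, indexed by pairs $(i,s)\in[\nu]\times\{+,-\}$, by
\[
C_{(i,s),(i,s)}=\Gamma,\qquad C_{(i,s),(i,-s)}=\Gamma+\tfrac12,\qquad C_{(i,s),(j,s)}=c_{ij},\qquad C_{(i,s),(j,-s)}=0\quad(i\ne j).
\]
With one more index $0$, let
\[
B=\begin{pmatrix}0&\gamma\Gamma\one^\top\\ \gamma\Gamma\one&-C\end{pmatrix}.
\]

\begin{lemma}\label{l:cut}
Let $(\Lambda,z)$ be a $\gamma^2$-solution for $B$. For each $i$ there is exactly one sign $s_i$ with $z_{(i,s_i)}>0$, and $z_0z_{(i,s_i)}\ge\gamma/8$. The signs $s_i$ form a locally optimal cut.
\end{lemma}
\begin{proof}
Write $z=(z_0,z')$. Suppose that $\Lambda\le0$. Row $0$ of \eqref{sol} gives $\|z'\|_1\le\gamma/\Gamma$, so $z_0\ge1/2$. Any other row then gives $\gamma\Gamma/2-2\gamma\le\gamma^2$, which is false. Hence $\Lambda>0$.

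For $e\in\supp z'$ we get $\Gamma z_e\le(Cz')_e\le\gamma\Gamma+\gamma^2$, so $z_e\le2\gamma$. Therefore $z_0\ge1/2$, and row $0$ gives $\Lambda\le6N\gamma^2\Gamma\le\gamma$. The vector $\xi=z'/(\gamma z_0)$ has entries in $[0,4]$, and \eqref{sol} yields
\begin{equation}\label{qp}
(C\xi)_e\ge\Gamma-6\gamma\ \ \text{for all }e,\qquad (C\xi)_e\le\Gamma+6\gamma\ \ \text{for }e\in\supp\xi .
\end{equation}

If both $(i,+)$ and $(i,-)$ were in the support, the normalized difference of their coordinate vectors would give $\lambda_{\max}(B_{SS})\ge\frac12>\Lambda+\gamma^2$. If neither were, then $(C\xi)_{(i,+)}\le4\Omega$, contrary to \eqref{qp}. So $s_i$ is well defined. Put $\xi_i=\xi_{(i,s_i)}$. By \eqref{qp}, $|\xi_i-1|\le5\Omega/\Gamma$, and in particular $z_0z_{(i,s_i)}=\gamma z_0^2\xi_i\ge\gamma/8$.

Subtract row $(i,s_i)$ of \eqref{qp} from row $(i,-s_i)$:
\[
\tfrac12\xi_i+\sum_{j:\,s_j\ne s_i}c_{ij}\xi_j-\sum_{j\ne i:\,s_j=s_i}c_{ij}\xi_j\ge-12\gamma .
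\]
Replacing every $\xi_j$ by $1$ changes the left side by at most $5\Omega^2/\Gamma=1/20$. So the weight of the cut edges at $i$, minus the weight of the uncut edges at $i$, exceeds $-1$. It is an integer, hence non-negative.
\end{proof}

Take $E=B/(2\Gamma)$. Choose $t$ so large that the $O(1/t)$ errors in Theorem~\ref{t:structure}(c) are at most $\gamma^2/(2\Gamma)$, and $t\ge\gamma^{-2}$. Such a $t$ has polynomial bit length. Let
\[
\varepsilon=\frac{t^{-6}}{4N+3},\qquad V=U_E+2\varepsilon\,\one\one^\top .
\]
Every $U$ with $\|U-V\|_F\le\varepsilon$ is strictly positive and admissible.

We check that a SOSP for $U$ has no zero component. Suppose that $X_2=0$. If also $X_1=0$, then $R=U>0$, and \eqref{kkt} gives $Rh_2=0$ and $R^\top w_2=0$. If $X_1\ne0$, then $w_1,h_1>0$ by Lemma~\ref{l:first}(b), so $Rh_1=0$ and $R^\top w_1=0$. Since $Rh_2\le0$ and $w_1^\top Rh_2=0$, we again get $Rh_2=0$, and likewise $R^\top w_2=0$. In both cases Lemma~\ref{l:second}(b), applied to coordinate vectors, gives $R\le0$. In the first case this is absurd. In the second it forces $R=0$, which is impossible because the minor of $U$ on $\{\star,1'\}$ is non-zero.

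Now take any weak SOSP for $U$ with two non-zero components. Theorem~\ref{t:structure}(c) gives a $\gamma^2$-solution $(2\Gamma\lambda,z)$ for $B$. If $\hat X$ is within $\varepsilon$ of $WH$, then $|\hat X_{0e}-\frac12z_0z_e|\le2\gamma^2$ for every pair $e=(i,s)$. By Lemma~\ref{l:cut}, the larger of $\hat X_{0,(i,+)}$ and $\hat X_{0,(i,-)}$ identifies $s_i$, and these signs form a locally optimal cut. \qed

\end{document}
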